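# Why X-regularization Never Increases Test Error And How to Prove It with One Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem that data augmentation with X-regularization cannot increase test error in noiseless linear regression. Earlier arguments first characterize the estimator, through optimality conditions or a projection formula, and then compute its error. We give a proof without the first step. If an interpolant has more error than the standard estimator, shrinking it towards the true parameter by the ratio of the two errors multiplies its objective value by exactly that ratio. It is therefore not a minimizer. The proof is one expansion of a square, uses no lemmas, and covers singular covariances and every minimizer. It also extends to convex penalties and inexact optimization.

## 1 Introduction

Correctly labeled extra data can make an interpolating estimator worse. Anonymous (n.d.), which we call the source paper, shows this for minimum norm interpolation in linear regression, as a model for the accuracy lost in adversarial training. Its remedy is *X-regularization*: among the models that fit both the standard and the extra data, choose one whose predictions on unlabeled inputs are closest to those of the standard estimator. Its main guarantee (Theorem 3 there) says that, without noise, this choice never has more test error than the standard estimator.

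How much must we know about the estimator to prove this? The original proof chooses bases adapted to two nested null spaces, derives optimality conditions in those coordinates, expands the difference of errors, and applies the Cauchy–Schwarz inequality. A much shorter route is classical: show that the estimator is an orthogonal projection and apply the Pythagorean theorem. That route is the simplest one we know of, and we take it as the baseline.

In this work, we show that orthogonality is not needed either. For each interpolant with too much test error, we write down another interpolant with a smaller objective value (Section 4). The same competitor handles soft constraints, robust self-training and approximate minimizers (Section 5).

## 2 Related Work

**Guarantees for X-regularization.** The estimator and the theorem are due to the source paper. Its later version (Raghunathan et al., 2020) states the guarantee for robust self-training and adds that the robust and standard errors coincide. We recover this in Section 5. The source paper also gives a criterion for when ordinary augmentation increases bias (Theorem 1 there). That proof is already a single expansion, and we record it in Appendix C without claiming an improvement.

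**Safety through projection.** Projecting onto a closed convex set does not increase the distance to any point of the set (see Hazan, 2019, Section 2.1.1). Krijthe & Loog (2017) use this to build a semi-supervised classifier whose quadratic loss on the labeled and unlabeled data is never worse than that of the supervised classifier. For positive definite covariance, X-regularization is one step of the sketch-and-project method of Gower & Richtárik (2015), and the theorem then follows from Lemma 2 of Gower et al. (2019). We compare with these arguments in Section 4.3.

**Rescaling and symmetry.** Both of our ingredients are old. Rescaling a candidate towards the truth is a standard device in the analysis of least squares over star-shaped classes (Wainwright, 2019, Chapter 13). Our identity (3) expresses the similar triangles produced by inversion in a sphere. It is also a case of the symmetry $\|\alpha u+\beta v\|=\|\beta u+\alpha v\|$ for $\|u\|=\|v\|$, which characterizes inner product spaces (Ficken, 1944). Our contribution is to observe that rescaling by the ratio of errors makes this identity the whole proof. We are not aware of an earlier proof of the theorem along these lines.

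## 3 Setup

### 3.1 Noiseless linear regression with extra data

Targets follow $y=x^\top\theta^\star$ for some $\theta^\star\in\mathbb{R}^d$. We observe standard data with $y_{\text{std}}=X_{\text{std}}\theta^\star$ and extra data with $y_{\text{ext}}=X_{\text{ext}}\theta^\star$, where both input matrices are fixed and arbitrary. Test inputs are drawn from $P_{\mathsf x}$, and $\Sigma=\mathbb{E}[xx^\top]$ may be any positive semidefinite matrix. The test error is

$$R(\theta)=\mathbb{E}\big[(x^\top\theta-x^\top\theta^\star)^2\big]=(\theta-\theta^\star)^\top\Sigma(\theta-\theta^\star). \tag{1}$$

We call $\theta$ *feasible* if $X_{\text{std}}\theta=y_{\text{std}}$ and $X_{\text{ext}}\theta=y_{\text{ext}}$. In particular, $\theta^\star$ is feasible.

### 3.2 X-regularization

Let $\theta_0$ be any interpolant of the standard data (written $\theta_{\text{int-std}}$ in the source paper). The disagreement of $\theta$ with $\theta_0$ is

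$$D(\theta)=\mathbb{E}\big[(x^\top\theta-x^\top\theta_0)^2\big]=(\theta-\theta_0)^\top\Sigma(\theta-\theta_0).$$

An X-regularized estimator is any

$$\hat\theta_{\text{x-aug}}\in\operatorname*{argmin}_\theta\big\{D(\theta):\theta\text{ is feasible}\big\}. \tag{2}$$

This is a least squares problem over a nonempty affine set, so a minimizer exists. It need not be unique when $\Sigma$ is singular.

## 4 Test Error of the X-regularized Interpolant

### 4.1 A simple problem in $\mathbb{R}^3$

We begin with an instance of the three-dimensional example in the source paper. Take $X_{\text{std}}=e_3^\top$, $X_{\text{ext}}=(e_1+e_2)^\top$, $\Sigma=\operatorname{diag}(1,7,1)$ and $\theta^\star=(2,0,0)$. The minimum norm interpolant of the standard data is $\theta_0=0$, with test error $4$. The minimum norm interpolant of all the data is $\theta=(1,1,0)$, with test error $8$.

The ratio of the errors is $1/2$, so we move $\theta$ halfway to $\theta^\star$. The new point $(3/2,1/2,0)$ is feasible, and the disagreement falls from $8$ to $4$, again by a factor of $1/2$. Hence (2) cannot select $\theta$. The proof below shows that these two ratios always agree.

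### 4.2 General proof

**Theorem 1** (Theorem 3 of the source paper). *In the noiseless linear model, for every interpolant $\theta_0$ of the standard data and every minimizer in (2),*

$$R(\hat\theta_{\text{x-aug}})\le R(\theta_0).$$

*Proof.* Let $\theta$ be feasible with $R(\theta)>R(\theta_0)$, and put $t=R(\theta_0)/R(\theta)\in[0,1)$. The point $\theta_t=\theta^\star+t(\theta-\theta^\star)$ is feasible because $\theta$ and $\theta^\star$ are. With $c=(\theta-\theta^\star)^\top\Sigma(\theta_0-\theta^\star)$, expanding the square around $\theta^\star$ gives

$$D(\theta_t)=t^2R(\theta)-2tc+R(\theta_0)=t\,\big[R(\theta_0)-2c+R(\theta)\big]=t\,D(\theta). \tag{3}$$

Predictors with different test errors cannot agree almost surely, so $D(\theta)>0$. Thus $D(\theta_t)<D(\theta)$, and $\theta$ is not a minimizer. $\square$

**Remark 1.** The middle equality in (3) only substitutes $tR(\theta)=R(\theta_0)$, which makes the two outer terms trade places. Neither the value nor the sign of the cross term $c$ is ever needed. The proof also does not use that $\theta_0$ interpolates.

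### 4.3 Comparison with earlier proofs

For a fair comparison, we write the classical argument in the shortest self-contained form we know. Abbreviate $\hat\theta=\hat\theta_{\text{x-aug}}$.

1. The line $s\mapsto\hat\theta+s(\theta^\star-\hat\theta)$ is feasible, so the derivative of $D$ along it vanishes at $s=0$. Computing this derivative gives $(\hat\theta-\theta_0)^\top\Sigma(\theta^\star-\hat\theta)=0$.
2. Expanding $R(\theta_0)$ around $\hat\theta$ and substituting this relation gives $R(\theta_0)=R(\hat\theta)+D(\hat\theta)\ge R(\hat\theta)$.

The table lists what each proof uses.

| Ingredient | Source paper | Gower et al. (needs $\Sigma\succ0$) | Classical projection | Section 4.2 |
|---|---|---|---|---|
| Null space bases or a closed form | yes | yes | no | no |
| Cauchy–Schwarz inequality | yes | no | no | no |
| Optimality or orthogonality relation | yes | yes | yes | no |
| Expansion of a square | yes | yes | yes | yes |

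The classical argument is also only a few lines long, and it gives the exact decrease in error, which the theorem does not ask for. Our saving over it is a logical step rather than length: no intermediate property of the minimizer is derived or quoted. Minimality is used once, directly from its definition, against one explicit point.

Some use of the quadratic structure has to remain. The theorem is false for the absolute loss (Appendix B.1), so it cannot follow from convexity and the triangle inequality alone.

## 5 Soft Constraints and Robust Self-training

In practice, constraints are replaced by penalties and the objective is minimized only approximately. The same point $\theta_t$ handles both changes, because it scales a convex penalty vanishing at $\theta^\star$ by a factor of at most $t$.

**Theorem 2.** *Let $Q:\mathbb{R}^d\to[0,\infty]$ be convex with $Q(\theta^\star)=0$. Let $J=D+Q$ and $\kappa\ge1$. If $J(\theta)\le\kappa\inf J$, then*

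$$R(\theta)\le\kappa\,R(\theta_0).$$

The proof is in Appendix A.1, and Appendix B.2 shows that the factor $\kappa$ is sharp. Theorem 1 is the case in which $\kappa=1$ and $Q$ is zero on feasible points and infinite elsewhere. Squared losses on the standard and extra data, with any nonnegative weights, are also allowed.

For robust self-training, let $T(x)\ni x$ be a set of label-preserving perturbations of $x$, so that $z^\top\theta^\star=x^\top\theta^\star$ for all $z\in T(x)$. Assuming the suprema are measurable, define the consistency loss and the robust error by

$$C(\theta)=\mathbb{E}\sup_{z\in T(x)}(z^\top\theta-x^\top\theta)^2,\qquad R_{\text{rob}}(\theta)=\mathbb{E}\sup_{z\in T(x)}(z^\top\theta-x^\top\theta^\star)^2 .$$

**Corollary 1** (cf. Raghunathan et al., 2020, Section 4.2). *Let $\hat\theta_{\text{rst}}$ minimize $D$ among the parameters that fit the labeled inputs and all their perturbations and satisfy $C(\theta)=0$. Then*

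$$R_{\text{rob}}(\hat\theta_{\text{rst}})=R(\hat\theta_{\text{rst}})\le R(\theta_0).$$

The proof is in Appendix A.2.

## 6 Discussion

**Scope.** Like the original theorem, our results concern noiseless targets, the squared loss and the population matrix $\Sigma$. Theorem 2 requires a penalty that vanishes at $\theta^\star$. The consistency loss $C$ does, but a loss that matches perturbed inputs to imperfect pseudo-labels generally does not. We therefore make no claim about the general objective in Equation (7) of the source paper.

**Conclusion.** The guarantee for X-regularization can be proved without locating or characterizing the estimator. Any feasible model with more test error than the standard estimator loses, on the objective, to an explicit point between itself and the truth.

## References

Anonymous. When covariate-shifted data augmentation increases test error and how to fix it. Manuscript under double-blind review, n.d.

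F. A. Ficken. Note on the existence of scalar products in normed linear spaces. *Annals of Mathematics*, 45:362–366, 1944.

R. M. Gower, D. Molitor, J. Moorman, and D. Needell. Adaptive sketch-and-project methods for solving linear systems. *arXiv:1909.03604*, 2019.

R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *arXiv:1506.03296*, 2015.

E. Hazan. Lecture notes: Optimization for machine learning. *arXiv:1909.03550*, 2019.

J. H. Krijthe and M. Loog. Projected estimators for robust semi-supervised classification. *Machine Learning*, 106, 2017. arXiv:1602.07865.

A. Raghunathan, S. M. Xie, F. Yang, J. C. Duchi, and P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. In *International Conference on Machine Learning (ICML)*, 2020. arXiv:2002.10716.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

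## A Proofs for Section 5

### A.1 Proof of Theorem 2

First, $J(\theta)\le\kappa J(\theta^\star)=\kappa R(\theta_0)<\infty$. Suppose that $R(\theta)>\kappa R(\theta_0)$, and define $t$ and $\theta_t$ as in Section 4.2, so that $0\le t<1/\kappa$.

Identity (3) and the inequality $D(\theta)>0$ did not use feasibility, so both still hold. Convexity gives

$$Q(\theta_t)\le tQ(\theta)+(1-t)Q(\theta^\star)=tQ(\theta).$$

Since $0<J(\theta)<\infty$, we obtain $\kappa J(\theta_t)\le\kappa t\,J(\theta)<J(\theta)$. This contradicts $J(\theta)\le\kappa\inf J$. $\square$

### A.2 Proof of Corollary 1

The fitting constraints are linear, and $C$ is convex and nonnegative, so the constraint set is convex. It contains $\theta^\star$ because the perturbations preserve labels. Apply Theorem 2 with $\kappa=1$ and with $Q$ zero on this set and infinite elsewhere. This gives $R(\hat\theta_{\text{rst}})\le R(\theta_0)$.

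Since $C(\hat\theta_{\text{rst}})=0$, almost every $x$ satisfies $z^\top\hat\theta_{\text{rst}}=x^\top\hat\theta_{\text{rst}}$ for all $z\in T(x)$. Hence $R_{\text{rob}}(\hat\theta_{\text{rst}})=R(\hat\theta_{\text{rst}})$. $\square$

## B Limits of the Guarantee

Both examples take $d=3$, $\theta^\star=0$ and $X_{\text{std}}=e_3^\top$.

### B.1 Failure for the absolute loss

Replace the squares inside the expectations defining $R$ and $D$ by absolute values. Let $P_{\mathsf x}$ be uniform on $\{e_1,e_2,e_3\}$, and take $X_{\text{ext}}=(e_1-2e_2)^\top$ and $\theta_0=(2,0,0)$. The feasible points are $(2s,s,0)$, with disagreement

$$\tfrac13\big(2|s-1|+|s|\big)\ge\tfrac13\big(1+|s-1|\big).$$

Equality holds at $s=1$, which is therefore the unique minimizer. Its test error is $1$, while that of $\theta_0$ is $2/3$.

### B.2 Sharpness of Theorem 2

Take $\Sigma=I$, $X_{\text{ext}}=e_2^\top$ and $\theta_0=(1,\sqrt{\kappa-1},0)$. Let $Q$ be zero on the feasible line $\mathbb{R}e_1$ and infinite elsewhere, so that $\inf J=\kappa-1$. The point $\theta=(\kappa,0,0)$ satisfies

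$$J(\theta)=(\kappa-1)^2+(\kappa-1)=\kappa\inf J,\qquad R(\theta)=\kappa^2=\kappa R(\theta_0).$$

## C Bias of Minimum Norm Interpolants

For completeness, we give the source paper's criterion for ordinary augmentation, with its argument. Let the targets have mean $X\theta^\star$. The minimum norm estimator $\hat\theta=X^\dagger Y$ satisfies $\theta^\star-\mathbb{E}\hat\theta=\Pi^\perp\theta^\star$, where $\Pi^\perp=I-X^\dagger X$. Its bias is $B(\hat\theta)=R(\mathbb{E}\hat\theta)$.

Apply this to the standard and the augmented data. Set $w=\Pi^\perp_{\text{aug}}\theta^\star$ and $v=\Pi^\perp_{\text{std}}(I-\Pi^\perp_{\text{aug}})\theta^\star$. The null spaces are nested, so $\Pi^\perp_{\text{std}}\theta^\star=v+w$, and

$$B(\hat\theta_{\text{aug}})-B(\hat\theta_{\text{std}})=w^\top\Sigma w-(v+w)^\top\Sigma(v+w)=-v^\top\Sigma v-2w^\top\Sigma v .$$

Thus the bias increases exactly when $v^\top\Sigma v<-2w^\top\Sigma v$.
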